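\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Learning a Single Neuron with an Over-Parameterized Network\\ under General Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a two-layer ReLU network of arbitrary width learns a single ReLU neuron when both of its layers are trained by gradient flow. Existing global convergence results require inputs with a special geometry: Gaussian, orthogonal, or contained in a narrow cone around the teacher. We answer the question for the population loss under any input density that is continuous almost everywhere and satisfies a mild tail bound, with or without bias terms. For almost every teacher whose kink passes through the data, and for every width $m$, gradient flow from a sufficiently small random initialization drives the loss to zero with probability at least $1-(3/4)^m$. The words ``almost every'' cannot be removed: we construct a teacher that width one learns, but on which every larger width fails with positive probability, however small the initialization. The main tool is the overlap argument that Vardi, Yehudai and Shamir introduced for a single student neuron. We use it to show that the directions which compete at the start of training almost never tie.
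\end{abstract}

\section{Introduction}

Networks used in practice have many more neurons than their targets require. The simplest instance of this situation is a two-layer network trained on labels produced by one neuron. If the student also has one neuron, gradient methods are known to succeed for a broad family of input distributions, even with a bias term \cite{YS20,VYS21}. Much less is known once the student has a second neuron.

We consider inputs $x\sim\Dcal$ in $\reals^{d+1}$, a teacher $v\in\reals^{d+1}$, and the activation $\sigma(t)=\max\{0,t\}$. Bias terms correspond to the case $x=(\tilde x,1)$. The student has width $m$ and parameters $\Theta=(a_j,w_j)_{j=1}^m$, all of which are trained on the objective
\begin{equation}\label{eq:loss}
L(\Theta)=\frac12\,\E_{x\sim\Dcal}\Big[\big(f_\Theta(x)-\sigma(v^\top x)\big)^2\Big],
\qquad f_\Theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x).
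\end{equation}

Xu and Du \cite{XD23} proved global convergence for standard Gaussian inputs, without biases and with all $a_j$ fixed to $1$. Chistikov, Englert and Lazi\'c \cite{CEL23} proved it with both layers trained, for a finite set of inputs that all lie within angle $\pi/4$ of $v$. In both settings the geometry of the data singles out one direction, and all the useful neurons turn towards it at the start of training. A general distribution can have many attracting directions, and the neurons can split among them. To our knowledge, it has remained open whether an over-parameterized network still learns the neuron in this case. We resolve this question for the population loss. Our contributions are the following:

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:neg} we show that extra neurons create real obstacles. For every $m\ge2$, the loss can have bad local minima below the trivial value $L(0)$. For a particular teacher, gradient flow gets trapped near them from arbitrarily small initializations. Neither can happen when $m=1$.

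\item In Section~\ref{sec:crit} we study the directions that attract small neurons. We prove that for every admissible distribution and almost every teacher, these directions are non-degenerate, and no two of them have the same growth rate.

\item In Sections~\ref{sec:global} and~\ref{sec:zero} we prove our main result, Theorem~\ref{thm:main}. Let $\lambda$ be the scale of the initialization. For almost every teacher, with probability at least $1-(3/4)^m$, gradient flow comes within distance $\lambda^{\Omega(1)}$ of a rank-one global minimum in time $O(\log(1/\lambda))$. If the kink of the teacher meets the data, then the flow stays that close forever and the loss decays as $O(1/t)$. The loss also tends to zero under gradient descent and SGD with a small constant step size.
\end{itemize}

The proof builds on an idea of Vardi, Yehudai and Shamir \cite{VYS21}. A neuron whose loss is slightly better than trivial must be active together with the teacher on a set of non-negligible mass, and anti-concentration turns this overlap into strong monotonicity of the gradient. They use the idea to make one neuron converge. We apply it also with the \emph{teacher} as the variable, and this is what allows us to reduce many neurons to one.

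\section*{Related work}

For a student with one neuron, convergence was shown for Gaussian inputs in \cite{Tian17,Sol17}, for well-spread distributions in \cite{YS20,FCG20}, and with a bias term in \cite{VYS21}.

The works closest to ours are \cite{XD23} and \cite{CEL23}. The first obtains the sharp rate $\Theta(t^{-3})$, using closed forms for the Gaussian loss. The second obtains an exponential rate and a bias towards rank one, for a teacher that is linear on the data. It responds to the challenge, posed in \cite{BPF22}, of going beyond orthogonal inputs. Both give explicit bounds on the initialization scale, which we do not. In exchange, we assume no symmetry, centering or angle condition. Recent analyses also concern special data or targets: two teacher neurons with Gaussian inputs \cite{LLWW26}, linear targets \cite{TXS26}, and orthogonal inputs \cite{TBLEL26}.

The alignment of small neurons with critical points of a correlation function was identified in \cite{MBG18}, and it can prevent convergence \cite{BF25}. Following an aligned wide network by comparing it with a narrow one is a known technique \cite{LLWA21}. For smooth homogeneous networks, \cite{KH25} describe the escape from the origin under a non-degeneracy hypothesis on the limiting direction. In our setting, Section~\ref{sec:crit} proves a property of this kind.

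Near a global minimum, an over-parameterized loss need not satisfy the Polyak--{\L}ojasiewicz inequality \cite{SYS21}. Local convergence was proved for Gaussian inputs and positive output weights in \cite{ZGJ21,XD23}, and we borrow their descent direction. For piecewise polynomial densities one can instead use the Kurdyka--{\L}ojasiewicz inequality \cite{EJRW23}, but this tool is not available under our assumption. Bad local minima for teachers with several neurons appear in \cite{SS18}.

\section{Preliminaries}

\paragraph{Notations.}
Let $d\ge1$, and let $\Sph$ be the unit sphere of $\reals^{d+1}$. We write $\bar u=u/\norm u$ and $Z_\theta=\Sph\cap\theta^\perp$. Integrals and null sets on a sphere refer to its surface measure, which is the counting measure on $Z_\theta$ when $d=1$. The indicator function is $\one(\cdot)$, and $\norm{\cdot}_2$ is the $L^2$ norm over the inputs. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\lambda$ or on time. For a probability vector $\alpha\in\reals^m$, let $\Theta^\alpha$ be the global minimum given by $a_j=\sqrt{\alpha_j\norm v}$ and $w_j=a_j\bar v$.

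\paragraph{The input distribution.}
By homogeneity, $L$ depends on $\Dcal$ only through the measure $\nu(A)=\E[\norm x^2\one(\bar x\in A)]$ on $\Sph$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The measure $\nu$ is non-zero, and has a density $q$ that is bounded and continuous at almost every point of $\Sph$.
\end{assumption}

If $x=(\tilde x,1)$ and $\tilde x$ has density $p$, then $q(\bar x)=p(\tilde x)\norm x^{d+3}$ on the open upper hemisphere, and $q=0$ elsewhere. It therefore suffices that $p$ is continuous almost everywhere and that $p(\tilde x)\le C(1+\norm{\tilde x})^{-d-3}$. This covers all log-concave densities, uniform densities on bounded sets with a null boundary, and finite mixtures of these. The same families satisfy the assumption when there is no bias coordinate.

We call $\theta\ne0$ \emph{regular} if $q$ is continuous at almost every point of $Z_\theta$. By Fubini's theorem, almost every $\theta$ is regular. We say that \emph{the kink of $v$ meets the data} if $q$ is bounded away from zero near some point of $Z_v$. For example, if $p$ is continuous and positive, this holds for every teacher that is not a constant function.

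Replacing $\Dcal$ by $\nu/\nu(\Sph)$, and $v$ by $\bar v$, only rescales the loss, the parameters and time. Hence, except in Section~\ref{sec:neg} and Appendix~\ref{app:neg}, we assume that $\norm v=1$ and that $x\in\Sph$ has probability density $q$.

\paragraph{Gradient methods.}
Let $e(x)=f_\Theta(x)-\sigma(v^\top x)$ be the residual. With the convention $\sigma'(0)=0$,
\begin{equation}\label{eq:grad}
\nabla_{w_j}L=a_jg_j,\qquad \nabla_{a_j}L=w_j^\top g_j,\qquad g_j=\E\big[e(x)\one(w_j^\top x>0)\,x\big].
\end{equation}
Gradient flow is $\dot\Theta=-\nabla L(\Theta)$, and gradient descent is $\Theta_{k+1}=\Theta_k-\eta\nabla L(\Theta_k)$. SGD replaces the expectation in \eqref{eq:grad} by one fresh example at each step. As in \cite{BPF22,CEL23}, we use the balanced initialization
\[
w_j(0)=\lambda\xi_j,\qquad a_j(0)=s_j\norm{w_j(0)},
\]
where the vectors $\xi_j\sim\mathcal N(0,I)$ and the uniform signs $s_j$ are independent. We call $(\xi_j,s_j)_{j\le m}$ the \emph{draw}. By \eqref{eq:grad}, the flow conserves $a_j^2-\norm{w_j}^2$. Thus $a_j=s_j\norm{w_j}$ at all times, and
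\begin{equation}\label{eq:flow}
\dot w_j=-s_j\norm{w_j}\,g_j .
\end{equation}
The right-hand side is Lipschitz on bounded sets (Appendix~\ref{app:aux}), and $\norm{g_j}^2\le2L(\Theta(0))$. So the solution is unique, exists for all times, and no $w_j$ reaches zero.

Neuron $j$ is \emph{alive} if $s_j=1$ and $\E[\sigma(v^\top x)\sigma(\xi_j^\top x)]>0$. This expectation is at least $\xi_j^\top\E[\sigma(v^\top x)x]$, and $v^\top\E[\sigma(v^\top x)x]=2L(0)$. Hence, if $L(0)>0$, then some neuron is alive with probability at least $1-(3/4)^m$.

\section{Negative results}\label{sec:neg}

For $m=1$, any balanced point whose loss is below $L(0)$ flows to a global minimum, for every teacher. This is the argument of \cite{VYS21}, which we recall in Lemma~\ref{lem:single}. A small alive neuron is such a point. Here we show that the situation changes for every larger width. Both theorems use the same distribution $\Dcal_0$ of inputs $x=(x_1,x_2,1)$. It is a finite mixture of uniform distributions on discs, so it satisfies Assumption~\ref{ass}. Let $v_0=(0,-\frac14,5)$.

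\subsection{Local minima that are better than trivial}

\begin{theorem}\label{thm:neg1}
Under $\Dcal_0$, for every $m\ge2$ and every $v$ in a neighborhood of $v_0$, the loss has a balanced local minimum $\Theta$ with $0<L(\Theta)<L(0)$.
\end{theorem}

At this minimum, two neurons face away from each other and are both active on a strip. The example holds for an open set of teachers. A convergence proof must therefore follow the trajectory, even if the teacher is generic.

\subsection{Exceptional teachers}

One might hope that a small initialization always avoids such minima. It does not.

\begin{theorem}\label{thm:neg2}
Under $\Dcal_0$, the teacher $v_0$ is regular and its kink meets the data. For this teacher and every $m\ge2$, there are $c>0$ and a set of draws of positive probability on which two neurons are alive, and yet $\inf_tL(\Theta(t))\ge c$ for all sufficiently small $\lambda$.
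\end{theorem}

The reason is a reflection that preserves both $\Dcal_0$ and $v_0$. It exchanges two attracting directions, which therefore have equal growth rates. Two neurons then leave the origin together and get trapped near the minimum of Theorem~\ref{thm:neg1}. Both theorems are proved in Appendix~\ref{app:neg}.

\section{Characterization of the critical directions}\label{sec:crit}

We now show that ties like the one above are exceptional, for every distribution. Define
\[
K(u,\theta)=\E\big[\sigma(u^\top x)\sigma(\theta^\top x)\big],\qquad
\Gamma(u,\theta)=\nabla_\theta K(u,\theta)=\E\big[\sigma(u^\top x)\one(\theta^\top x>0)\,x\big].
\]
The correlation with the teacher, and its gradient on the sphere, are
\[
G(\theta)=K(v,\theta),\qquad X(\theta)=(I-\theta\theta^\top)\Gamma(v,\theta)=\Gamma(v,\theta)-G(\theta)\theta .
\]
While the network is small, the direction of a neuron with $s_j=1$ roughly follows $\dot\theta=X(\theta)$, and its norm grows at the exponential rate $G(\theta)$.

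A \emph{critical direction} is a point $\theta_0\in\Sph$ with $X(\theta_0)=0$ whose \emph{value} $\mu=G(\theta_0)$ is positive. It is \emph{non-degenerate} if there is an invertible symmetric matrix $A$ with $A\theta_0=-\mu\theta_0$ and
\begin{equation}\label{eq:strict}
X(\theta)-X(\theta')=A(\theta-\theta')+o(\norm{\theta-\theta'})\qquad\text{as }\theta,\theta'\to\theta_0\text{ in }\Sph .
\end{equation}
It is \emph{attracting} if, in addition, $A$ is negative definite.

\begin{theorem}\label{thm:crit}
For almost every $v\in\Sph$ the following hold.
\begin{enumerate}[leftmargin=*]
\item Every critical direction is non-degenerate.
\item Distinct critical directions have distinct values.
\item From almost every starting point with $G>0$, the solution of $\dot\theta=X(\theta)$ converges to an attracting critical direction.
\end{enumerate}
\end{theorem}

We call a teacher \emph{generic} if it is regular and has these three properties. Almost every teacher is generic, and the notion does not depend on $m$.

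The proof is in Appendix~\ref{app:crit}. The difficulty is that the distribution is fixed and may be rough, so only the teacher can be perturbed. The following version of the overlap argument of \cite{VYS21} shows that this is enough.

\begin{lemma}\label{lem:mono}
Let $\theta\in\Sph$ and $\norm u,\norm{u'}\le R$, and suppose that $K(u,\theta)\ge\delta>0$. Then
\[
\inner{\Gamma(u',\theta)-\Gamma(u,\theta),\,u'-u}\ \ge\ c\,(\delta/R)^4\,\norm{u'-u}^2,
\]
where $c>0$ depends only on the distribution.
\end{lemma}

We use the lemma in two ways. First, although a teacher can have many critical directions, the lemma implies that a direction is critical for at most one unit teacher, which is a locally Lipschitz function of the direction. Up to a null set, degenerate directions are singular points of this function, so the corresponding teachers form a null set. Second, the value of a critical direction $\theta$ has gradient $\Gamma(\theta,v)$ with respect to the teacher. The lemma, with the roles of the two neurons exchanged, shows that different directions have different gradients. Hence moving the teacher breaks every tie. This last step is modeled on the use of the twist condition in optimal transport \cite{Vil09}.

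\begin{remark}[Distributions with one critical direction]
Suppose that $x^\top x'\ge0$ for all $x,x'$ in the support, as in \cite{CEL23}. A critical direction is a positive multiple of $\Gamma(v,\theta)$, so it is active on the whole support. It is therefore the normalization of $\E[\sigma(v^\top x)x]$, and $A=-\mu I$. In this case Theorem~\ref{thm:crit} holds for every teacher.
\end{remark}

\section{Approaching the teacher from small initialization}\label{sec:global}

In this section we show that, for a generic teacher, a wide network behaves like one neuron until it is very close to a global minimum. The proofs are in Appendix~\ref{app:global}.

\subsection{One neuron with loss better than trivial}

Let $F(u)=\frac12\E[(\sigma(u^\top x)-\sigma(v^\top x))^2]$. For $m=1$ and $s_1=1$, the network computes $\sigma(u^\top x)$ with $u=\norm ww$, and \eqref{eq:flow} becomes
\begin{equation}\label{eq:single}
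\dot u=-\norm u\,(I+\bar u\bar u^\top)\nabla F(u).
\end{equation}
The next lemma adapts the convergence theorem of \cite[Section~5]{VYS21} to this flow.

\begin{lemma}\label{lem:single}
For every $\delta>0$ there are $c,C>0$ such that every solution of \eqref{eq:single} with $F(u(0))\le F(0)-\delta$ satisfies $\norm{u(t)}\ge\delta$ and $\norm{u(t)-v}\le C\exp(-ct)$ for all $t\ge0$.
\end{lemma}

\subsection{Networks of arbitrary width}

\begin{theorem}\label{thm:approach}
Let $v$ be generic and let $m\ge1$. For almost every draw with an alive neuron, there are $\lambda_0,\alpha_0,c,C>0$ with the following property. For every $\lambda\le\lambda_0$ there are a time $T\le C\log(1/\lambda)$, and a probability vector $\alpha$ whose non-zero entries are at least $\alpha_0$, such that
\[
\norm{\Theta(T)-\Theta^\alpha}\le\lambda^c\qquad\text{and}\qquad L(\Theta(t))\le\lambda^c\quad\text{for all }t\ge T .
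\]
\end{theorem}

The idea is as follows. Each alive neuron approaches an attracting direction. By Theorem~\ref{thm:crit}, exactly one of the directions reached has the largest value. The neurons near it outgrow all the others. They also approach each other exponentially fast, and continue to do so until their total size is a small constant that does not depend on $\lambda$. At that moment the network is $\lambda^c$-close to a single neuron whose loss is better than trivial by a constant. This neuron converges to the teacher by Lemma~\ref{lem:single}, and the network follows it for a time of order $\log(1/\lambda)$. Note that the winning direction need not be close to $v$, and need not be the global maximizer of $G$.

\section{Convergence to zero loss}\label{sec:zero}

Theorem~\ref{thm:approach} does not show that the loss tends to zero for a fixed $\lambda$. At time $T$ there may be small neurons of both signs, pointing in arbitrary directions. The loss is degenerate there, and over an infinite time these neurons could grow. We rule this out with a Lyapunov function.

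\begin{theorem}\label{thm:local}
Let $v$ be regular, and suppose that its kink meets the data. For all $m\ge1$ and $\alpha_0>0$ there are $r_0,C>0$ such that the following holds. For every probability vector $\alpha$ whose non-zero entries are at least $\alpha_0$, there is a smooth function $V$ on the ball $\norm{\Theta-\Theta^\alpha}\le r_0$ that satisfies $\norm{\nabla^2V}\le C$,
\[
\tfrac14\norm{\Theta-\Theta^\alpha}^2\le V(\Theta)\le C\norm{\Theta-\Theta^\alpha}^2,
\qquad\text{and}\qquad \inner{\nabla V(\Theta),\nabla L(\Theta)}\ge L(\Theta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:zero}. It does not require $\Theta$ to be balanced. In place of Gaussian formulas, it uses the fact that along a line parallel to $v$, the residual is nearly convex on each side of the teacher's kink. Combining the last two theorems gives our main result.

\begin{theorem}\label{thm:main}
Let $\Dcal$ satisfy Assumption~\ref{ass}. The following holds for every generic teacher whose kink meets the data, and hence for almost every teacher whose kink meets the data. For every $m\ge1$, with probability at least $1-(3/4)^m$ over the draw, there are $\lambda_0,c,C>0$ such that for every $\lambda\le\lambda_0$, gradient flow satisfies
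\[
L(\Theta(t))\le\frac{\lambda^c}{t-T}\qquad\text{and}\qquad\norm{\Theta(t)-\Theta^\alpha}\le\lambda^c\qquad\text{for all }t>T,
\]
for some $T\le C\log(1/\lambda)$ and some probability vector $\alpha$. More precisely, the conclusion holds for almost every draw with an alive neuron.
\end{theorem}

By Theorem~\ref{thm:neg2}, the last sentence is false for some non-generic teachers. The result extends to discrete algorithms.

\begin{corollary}\label{cor:gd}
Fix a teacher and a draw for which Theorem~\ref{thm:main} applies, and a sufficiently small $\lambda$. For every sufficiently small constant step size, gradient descent satisfies $L(\Theta_k)\to0$. If $\Dcal$ has bounded support, the same holds for SGD with probability at least $1-\lambda^c$ over the examples.
\end{corollary}

\begin{remark}[Implicit bias]
When the kink meets the data, $\Theta^\alpha$ has the least norm among all global minima. Indeed, a network with zero loss agrees with the teacher on an open cone on which $v^\top x>0$. Its Lipschitz constant is then at least $1$, so $\norm\Theta^2\ge2\sum_j|a_j|\norm{w_j}\ge2=\norm{\Theta^\alpha}^2$.
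\end{remark}

\section{Discussion}

We showed that an over-parameterized two-layer ReLU network learns almost every single neuron from a small initialization, with no geometric condition on the input density. Extra neurons do create bad local minima. However, gradient flow from a small initialization avoids them when one direction wins the early competition, and the overlap argument of \cite{VYS21} shows that this is almost always so.

The result has several limitations. The constants $\lambda_0,c,C$ depend on the distribution, the teacher, the width and the draw, and we do not claim that they are polynomial in $d$. The step size in Corollary~\ref{cor:gd} also depends on $\lambda$. We do not know whether the rate $O(1/t)$ is tight when both layers are trained. If the kink does not meet the data, we only prove that the limiting loss is at most $\lambda^c$. Finally, Assumption~\ref{ass} excludes a fixed finite training set. It would be interesting to treat that case, and to find a quantitative version of Theorem~\ref{thm:crit}.

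\appendix
\section*{Appendices}

\section{Auxiliary Results}\label{app:aux}

Since $q$ is bounded, there is a constant $c_0$ such that
\begin{equation}\label{eq:anti}
\Pr[|h^\top x|\le t]\le c_0t\qquad\text{for all }h\in\Sph\text{ and }t\ge0 .
\end{equation}
If $\theta,\theta'\in\Sph$ and exactly one of them is active on $x$, then $|\theta^\top x|\le\norm{\theta-\theta'}$. Consequently, whenever $|\phi|\le M$ on $\Sph$,
\begin{equation}\label{eq:lip}
\theta\mapsto\E[\phi(x)\one(\theta^\top x>0)x]\quad\text{is bounded by $M$ and $c_0M$-Lipschitz on }\Sph .
\end{equation}
It follows that $\nabla K$ is locally Lipschitz where both arguments are non-zero, and that $\nabla L$ is locally Lipschitz where all $w_j$ are non-zero. Moreover, if $\Xi$ is Lipschitz on $\Sph$, then $w\mapsto\norm w\,\Xi(\bar w)$ is Lipschitz on $\reals^{d+1}$. So the right-hand side of \eqref{eq:flow} is Lipschitz on bounded sets, including at points where some $w_j$ vanish.

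The next lemma is the anti-concentration step of \cite{VYS21}.

\begin{lemma}\label{lem:overlap}
If an event $B$ has probability at least $P>0$, then $\E[\one(B)(h^\top x)^2]\ge P^3\norm h^2/(8c_0^2)$ for every $h$.
\end{lemma}
\begin{proof}
By \eqref{eq:anti}, with probability at least $P/2$ both $B$ and $|h^\top x|\ge P\norm h/(2c_0)$ hold.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $H(\theta)=\int_{Z_\theta}\sigma(v^\top x)\,xx^\top q(x)\,dx$. If $\theta_0\in\Sph$ is regular, then as $\theta,\theta'\to\theta_0$ in $\Sph$,
\[
\Gamma(v,\theta)-\Gamma(v,\theta')=H(\theta_0)(\theta-\theta')+o(\norm{\theta-\theta'}).
\]
\end{lemma}
\begin{proof}
Choose coordinates in which the arc from $\theta'$ to $\theta$ is $\theta(s)=(\cos s,\sin s,0)$. Write $x=(\varrho\cos\varphi,\varrho\sin\varphi,x')$, where $\varrho^2=1-\norm{x'}^2$. The surface measure of $\Sph$ is $d\varphi\,dx'$, and $\theta(s)$ is active exactly when $|\varphi-s|<\pi/2$. On the two halves of $Z_{\theta(s)}$, the surface measure is $dx'/\varrho$ and $\dot\theta(s)^\top x=\pm\varrho$. Fubini's theorem therefore gives
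\[
\Gamma(v,\theta)-\Gamma(v,\theta')=\int H(\theta(s))\,\dot\theta(s)\,ds .
\]
It remains to see that $H$ is continuous at $\theta_0$. Parametrize $Z_\theta$ by $Z_{\theta_0}$ using a rotation that tends to the identity as $\theta\to\theta_0$. The claim then follows from regularity and dominated convergence.
\end{proof}

We also use three standard facts \cite{Fed69}. A locally Lipschitz map from an open subset of $\Sph$ to $\Sph$ is differentiable almost everywhere (Rademacher's theorem). Such a map sends null sets to null sets, and it sends the set where its derivative is singular to a null set (the area formula). A subset of $\Sph$ that has outer density zero at each of its points is null (Lebesgue's density theorem).

\section{Proofs from Section~\ref{sec:neg}}\label{app:neg}

\subsection{The construction}

We identify $(x_1,x_2)$ with $x=(x_1,x_2,1)$. Let $P_0$ put mass $1$ on each of the points $(\pm2,0)$. Let $P_1$ put mass $1$ on $(0,13)$, mass $2$ on each of $(\pm1,7)$, and mass $1$ on each of $(\pm2,1)$. For $\kappa,\zeta\in[0,\frac1{10}]$, take $P_0+\kappa P_1$, add mass $\zeta$ at $(0,20)$, and spread every atom uniformly over a disc of radius $\zeta$. The distribution $\Dcal_0$ is the normalization of this measure, for small $\kappa,\zeta>0$ chosen below. Normalizing only rescales the loss and time, so we work with the unnormalized measure. The kink of $v_0$ is the line $x_2=20$, which bisects the last disc and misses the others. Thus $v_0$ is regular and its kink meets the data.

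Let $z_1=(2,0,1)$, $z_2=(-2,0,1)$ and $z=(z_1,z_2)$. On the support we have $|z_i^\top x|\ge\frac45$. So there is a small $r>0$, independent of $\kappa$ and $\zeta$, such that on the open set
\[
\mathcal C=\{u=(u_1,u_2):\ u_i\ne0\text{ and }\norm{\bar u_i-\bar z_i}<r\text{ for }i=1,2\}
\]
each $u_i$ is active on the same inputs as $z_i$. On $\mathcal C$, the loss of $\sigma(u_1^\top x)+\sigma(u_2^\top x)$ is therefore a convex quadratic $Q(u)$. Its coefficients are continuous in $\kappa$, $\zeta$ and $v$.

For $\zeta=0$ and $v=v_0$ we have $Q=Q_0+\kappa Q_1$, where $Q_0(u)=\frac12\sum_i(u_i^\top z_i-5)^2$ and $Q_1$ is the loss under $P_1$. Clearly $Q_0(z)=0$. At $u=z$, the points of $P_1$ on which $z_1$ is active are $(0,13)$, $(1,7)$ and $(2,1)$. The outputs there are $2,3,5$, and the labels are $\frac74,\frac{13}4,\frac{19}4$. Hence
\[
\nabla_{u_1}Q_1(z)=\tfrac14\big[(0,13,1)-2\,(1,7,1)+(2,1,1)\big]=0 .
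\]
By symmetry $\nabla Q_1(z)=0$, and $Q_1(z)=\frac7{32}$. The inputs $(2,0,1)$, $(1,7,1)$ and $(2,1,1)$ are linearly independent and activate only the first neuron. Their reflections do the same for the second. So $Q_0+Q_1$ is strictly convex, and the excess loss $\mathcal E(u)=Q(u)-Q(z)$ satisfies
\begin{equation}\label{eq:excess}
c_1\kappa\norm{u-z}^2\le\mathcal E(u)\le Q_0(u)+C_1\kappa\norm{u-z}^2\qquad(\zeta=0),
\end{equation}
with absolute constants $c_1,C_1>0$.

Fix a closed ball $\mathcal B\subset\mathcal C$ with center $z$ and radius $R$. For each $\kappa>0$ and all small enough $\zeta$ and $\norm{v-v_0}$, the quadratic $Q$ has its minimizer in the interior of $\mathcal B$. The minimum value is close to $7\kappa/32$, so it is positive and below $L(0)$.

\subsection{Proof of Theorem~\ref{thm:neg1}}

Let $u$ be this minimizer, and take $a_i=\sqrt{\norm{u_i}}$ and $w_i=a_i\bar u_i$ for $i=1,2$. For $j>2$ take $a_j=1$ and $w_j=(0,0,-1)$. Near this point, the neurons $j>2$ are inactive on the whole support, so $L=Q(a_1w_1,a_2w_2)$. The point is therefore a local minimum with the required value. \qed

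\subsection{Proof of Theorem~\ref{thm:neg2}}

Consider the draws in which $s_i=1$, $\norm{\xi_i}\in[1,2]$ and $\norm{\bar\xi_i-\bar z_i}\le r/8$ for $i=1,2$, and in which $\bar\xi_j$ is within $1/50$ of $(0,0,-1)$ for $j>2$. They have positive probability. The neurons $j>2$ are inactive on the support and never move. Let $u_i=\norm{w_i}w_i$. As long as $u\in\mathcal C$, we have
\[
\dot w_i=-\norm{w_i}\nabla_{u_i}Q,\qquad \dot u_i=-\norm{u_i}(I+\bar u_i\bar u_i^\top)\nabla_{u_i}Q .
\]
Call $u$ \emph{trapped} if it lies in the interior of $\mathcal B$ and $Q(u)<\min_{\partial\mathcal B}Q$. A trapped trajectory stays in $\mathcal B$, so its loss stays above a positive constant. We show in three steps that the trajectory becomes trapped.

\paragraph{Step 1: leaving the origin.}
We claim that there is an absolute constant $C_2$ such that for all small $\rho,\kappa,\zeta$ and all $\lambda<\rho/2$, the trajectory reaches the compact set
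\[
\mathcal K_\rho=\{(w_1,w_2):\ \norm{\bar w_i-\bar z_i}\le r/2\text{ and }\rho/C_2\le\norm{w_i}\le\rho\text{ for }i=1,2\}.
\]
Let $b_i=-\nabla_{u_i}Q(0)$. The reflection $x_1\mapsto-x_1$ gives $\norm{b_1}=\norm{b_2}=:\mu$. Also $b_i\to5z_i$ as $\kappa,\zeta\to0$, so we may assume that $\mu\ge1$ and $\norm{\bar b_i-\bar z_i}\le r/8$.

Put $M=\norm{w_1}^2+\norm{w_2}^2$ and $\varphi_i=\norm{\bar w_i-\bar b_i}$, and run the flow until $\max_i\norm{w_i}=\rho$. In $\mathcal C$ we have $\dot w_i=\norm{w_i}(b_i+O(M))$. Hence, for almost every time,
\[
\dot\varphi_i\le-\tfrac12\varphi_i+CM,\qquad \Big|\frac d{dt}\log\norm{w_i}-\mu\Big|\le\tfrac12\mu\varphi_i^2+CM .
\]
For small $\rho$, the first inequality preserves the initial bound $\varphi_i\le r/4$, so $\norm{\bar w_i-\bar z_i}\le r/2$ throughout. The second shows that both norms grow at rate at least $\frac12$. Thus $\int M\,dt\le C\rho^2$, and then the first inequality gives $\int\varphi_i\,dt\le C$. It follows that $\log(\norm{w_1}/\norm{w_2})$ changes by at most a constant, which proves the claim.

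\paragraph{Step 2: capture near $z$.}
Let $\zeta=0$. We claim that there is $r_2>0$ such that, for all small $\kappa>0$, every trajectory that starts within $r_2$ of $z$ becomes trapped in finite time without leaving $\mathcal B$.

Fix $r_1<R$ with $2C_1r_1^2<c_1R^2$. By \eqref{eq:excess}, a point with $\norm{u-z}\le r_1$ and $\mathcal E\le2C_1\kappa r_1^2$ is trapped. If instead $\norm{u-z}\le r_1$ and $\mathcal E>2C_1\kappa r_1^2$, then $Q_0\ge\mathcal E/2$. Since $\norm{\nabla Q_0}^2=10Q_0$, for small $\kappa$ we get
\[
\norm{\nabla Q}\ge\sqrt{5\mathcal E}-C\kappa r_1\ge\sqrt{5\mathcal E}-C\sqrt{\kappa\mathcal E}\ge\sqrt{\mathcal E}.
\]
On $\mathcal B$ we have $\dot{\mathcal E}\le-c\norm{\nabla Q}^2$ and $\norm{\dot u}\le C\norm{\nabla Q}$. So in the second case $\mathcal E$ decays exponentially, and $\norm{\dot u}\le-C\frac d{dt}\sqrt{\mathcal E}$. The distance traveled in this case is at most $C\sqrt{\mathcal E(u(0))}\le Cr_2$, where $C$ does not depend on $\kappa$. For small $r_2$, the first case is therefore reached before $\norm{u-z}$ reaches $r_1$.

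\paragraph{Step 3: choosing the parameters.}
For $\kappa=\zeta=0$ the two neurons decouple, and $\dot w_i=\norm{w_i}(5-\norm{w_i}w_i^\top z_i)z_i$. Start from $\mathcal K_\rho$. The component of $w_i$ orthogonal to $z_i$ is constant and has norm at most $\rho$. The component along $z_i$ increases to the value at which $u_i^\top z_i=5$. Hence $\norm{\bar w_i-\bar z_i}$ does not increase, and $u_i$ converges, uniformly over $\mathcal K_\rho$, to a point within $O(\rho)$ of $z_i$. Fix a small $\rho$, and a time at which all these trajectories are within $r_2/2$ of $z$.

By continuous dependence on parameters, we can next fix a small $\kappa>0$ for which they are within $r_2$ of $z$ at that time. By Step~2, every trajectory from $\mathcal K_\rho$ then becomes trapped in finite time without leaving $\mathcal C$. This is an open condition on the starting point and on the coefficients of $Q$. As $\mathcal K_\rho$ is compact, it persists for all small $\zeta>0$. Together with Step~1, this proves the theorem. \qed

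\section{Proofs from Section~\ref{sec:crit}}\label{app:crit}

\subsection{Proof of Lemma~\ref{lem:mono}}

Let $h=u'-u$ and $u_s=u+sh$. The inner product in the lemma equals
\[
\int_0^1\E\big[\one(\theta^\top x>0,\ u_s^\top x>0)\,(h^\top x)^2\big]\,ds .
\]
Note that $\delta\le R$. For $s\le\delta/(4R)$ we have $K(u_s,\theta)\ge\delta-2Rs\ge\delta/2$. We also have $K(u_s,\theta)\le R\Pr[\theta^\top x>0,\ u_s^\top x>0]$, so this probability is at least $\delta/(2R)$. By Lemma~\ref{lem:overlap}, the integral is at least $(\delta/R)^4\norm h^2/(256c_0^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}

We first recover the teacher from a critical direction. Let $\Omega$ be the set of $\theta\in\Sph$ for which the equation $\Gamma(u,\theta)=\theta$ has a solution $u\in\reals^{d+1}$.

\begin{lemma}\label{lem:inverse}
The set $\Omega$ is open. For $\theta\in\Omega$ the solution $U(\theta)$ is unique and has norm at least $1$. The map $U$ is locally Lipschitz.
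\end{lemma}
\begin{proof}
Every solution satisfies $K(u,\theta)=\theta^\top\Gamma(u,\theta)=1$. So $\norm u\ge1$, and Lemma~\ref{lem:mono} applies with $\delta=1$. This gives uniqueness.

Let $\theta_0\in\Omega$ and $u_0=U(\theta_0)$. By Lemma~\ref{lem:mono}, the quantity $\inner{\Gamma(u,\theta)-\theta,u-u_0}$ is bounded below by a positive constant when $\theta=\theta_0$ and $\norm{u-u_0}=1$. By \eqref{eq:lip}, it remains positive for all such $u$ when $\theta$ is near $\theta_0$. Now $\Gamma(u,\theta)-\theta$ is the gradient of
\[
u\mapsto\tfrac12\E[\one(\theta^\top x>0)\sigma(u^\top x)^2]-\theta^\top u .
\]
The minimum of this function over $\norm{u-u_0}\le1$ is therefore attained in the interior. Thus $\theta\in\Omega$ and $\norm{U(\theta)}\le R:=\norm{u_0}+1$.

Finally, for $\theta,\theta'$ near $\theta_0$, Lemma~\ref{lem:mono} and \eqref{eq:lip} give
\begin{align*}
cR^{-4}\norm{U(\theta)-U(\theta')}&\le\norm{\theta-\Gamma(U(\theta'),\theta)}\\
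&\le\norm{\theta-\theta'}+\norm{\Gamma(U(\theta'),\theta')-\Gamma(U(\theta'),\theta)}\le(1+c_0R)\norm{\theta-\theta'}.\qedhere
\end{align*}
\end{proof}

\paragraph{Proof of part 1.}
The map $\Phi=U/\norm U$ from $\Omega$ to $\Sph$ is locally Lipschitz. Let $B$ be the set of $\theta\in\Omega$ that are not regular, or at which $\Phi$ has no derivative or a singular one. Then $\Phi(B)$ is null. Let $v\notin\Phi(B)$, and let $\theta_0$ be a critical direction with value $\mu$. We have $\Gamma(v/\mu,\theta_0)=\theta_0$. Hence $U(\theta_0)=v/\mu$ and $\Phi(\theta_0)=v$, so $\theta_0\notin B$.

Since $X(\theta_0)=0$, we have $G(\theta)-G(\theta')=o(\norm{\theta-\theta'})$ as $\theta,\theta'\to\theta_0$. Lemma~\ref{lem:diff} then gives \eqref{eq:strict} with the symmetric matrix $A=H(\theta_0)-\mu I$. Also $A\theta_0=-\mu\theta_0$, because $H(\theta_0)\theta_0=0$.

Suppose that $Ah=0$ for a unit vector $h$. Then $h\perp\theta_0$. Along the curve $\theta_s=\theta_0\cos s+h\sin s$, Lemma~\ref{lem:diff} gives $\Gamma(v,\theta_s)-\mu\theta_s=o(s)$. By Lemma~\ref{lem:mono},
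\[
\norm{U(\theta_s)-v/\mu}\le C\norm{\theta_s-\Gamma(v/\mu,\theta_s)}=o(s).
\]
So the derivative of $\Phi$ at $\theta_0$ vanishes on $h$, contradicting $\theta_0\notin B$.

\paragraph{Proof of part 2.}
Write $X_v$ to display the teacher. Let $\mathcal T$ be the set of teachers that satisfy part~1 but not part~2. For each $v\in\mathcal T$, choose critical directions $\theta_1\ne\theta_2$ with the same value $\mu$, and put
\[
D(v)=\Gamma(\theta_1,v)-\Gamma(\theta_2,v).
\]
Since $K(\theta_1,v)=\mu>0$, Lemma~\ref{lem:mono} shows that $D(v)\ne0$. Moreover, $v^\top D(v)=\mu-\mu=0$.

By non-degeneracy, there is an integer $k$ such that $\norm{\theta-\theta_i}\le k\norm{X_v(\theta)}$ whenever $\norm{\theta-\theta_i}\le1/k$, for $i=1,2$. For each $k$, fix a finite partition of $\Sph$ into cells of diameter at most $1/k$. Divide $\mathcal T$ into countably many classes, according to $k$ and to the cells that contain $\theta_1$ and $\theta_2$. It suffices to show that each class is null.

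Let $v$ and $v'$ belong to the same class, with chosen directions $\theta_i$ and $\theta_i'$. Since $X_{v'}(\theta_i')=0$,
\[
\norm{\theta_i'-\theta_i}\le k\norm{X_v(\theta_i')-X_{v'}(\theta_i')}\le k\norm{v'-v}.
\]
The gradient of $K$ is locally Lipschitz. So, as $v'\to v$ within the class,
\[
K(v',\theta_i')-K(v,\theta_i)=\Gamma(\theta_i,v)^\top(v'-v)+\mu\,\theta_i^\top(\theta_i'-\theta_i)+O(\norm{v'-v}^2).
\]
The middle term equals $-\frac\mu2\norm{\theta_i'-\theta_i}^2$, which is also $O(\norm{v'-v}^2)$. The left-hand side is the same for $i=1,2$. Subtracting the two equations gives $D(v)^\top v'=O(\norm{v'-v}^2)$. Thus the points of the class within distance $\epsilon$ of $v$ lie within $O(\epsilon^2)$ of the subsphere $Z_{D(v)}$. The class has outer density zero at each of its points, so it is null.

\paragraph{Proof of part 3.}
Let $v$ satisfy part~1. Its critical directions are isolated, and hence countable. Along $\dot\theta=X(\theta)$ we have $\frac d{dt}G=\norm X^2$. If $G>0$ initially, then the limit set of the trajectory is a connected set of critical directions, and so it is a single point.

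It remains to show that only a null set converges to a given critical direction $\theta_0$ whose matrix $A$ has a positive eigenvalue. For smooth fields this follows from the stable manifold theorem (cf.\ \cite{LSJR16}). Since $X$ is only Lipschitz, we give the usual cone argument. Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto the positive and negative eigenspaces of $A$, and let $2\kappa$ be the smallest absolute value of an eigenvalue. Choose a ball around $\theta_0$ in which the error in \eqref{eq:strict} is at most $\kappa\norm{\theta-\theta'}$, and in which $|\theta_0^\top(\theta-\theta')|\le\frac12\norm{\theta-\theta'}$. Let $S$ be the set of points whose forward trajectories stay in this ball.

Let $h(t)$ be the difference of two trajectories that start in $S$, and let $\psi=\norm{\Pi_+h}^2-\norm{\Pi_-h}^2$. Then $\dot\psi\ge2\kappa\norm h^2\ge2\kappa\psi$. Since $\psi$ is bounded, we must have $\psi(0)\le0$. Write $\Pi_-=\theta_0\theta_0^\top+\Pi$, where $\Pi$ is a projection of rank at most $d-1$. At time zero,
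\[
\norm h^2\le2\norm{\Pi_-h}^2\le\tfrac12\norm h^2+2\norm{\Pi h}^2,
\]
so $\norm h\le2\norm{\Pi h}$. Hence $S$ is a Lipschitz image of a subset of $\reals^{d-1}$, and it is null. Every trajectory that converges to $\theta_0$ lies in $S$ at some integer time. The backward flow maps are Lipschitz, so the starting points of these trajectories form a null set. \qed

\section{Proofs from Section~\ref{sec:global}}\label{app:global}

\subsection{Proof of Lemma~\ref{lem:single}}

The function $F$ does not increase along \eqref{eq:single}, so it suffices to consider $u$ with $F(u)\le F(0)-\delta$. Let $B=\{u^\top x>0,\ v^\top x>0\}$ and $b=\norm{\sigma(u^\top x)}_2$. Expanding the square and applying Cauchy--Schwarz gives
\[
\delta+\tfrac12b^2\le K(u,v)\le b\sqrt{\Pr[B]} .
\]
Hence $\norm u\ge b\ge\delta$ and $\Pr[B]\ge2\delta$. Both $2F(u)$ and $\inner{\nabla F(u),u-v}$ are expectations of non-negative functions that equal $((u-v)^\top x)^2$ on $B$. By Lemma~\ref{lem:overlap}, both are at least $\gamma\norm{u-v}^2$, where $\gamma=\delta^3/c_0^2$. Since $2F(u)\le\norm{u-v}^2$, we obtain
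\[
\frac d{dt}F(u)\le-\delta\norm{\nabla F(u)}^2\le-\delta\gamma^2\norm{u-v}^2\le-2\delta\gamma^2F(u).
\]
Therefore $\gamma\norm{u(t)-v}^2\le2F(u(t))\le\exp(-2\delta\gamma^2t)$. \qed

\subsection{Proof of Theorem~\ref{thm:approach}}

Call neuron $j$ \emph{idle} if $s_j=1$ and it is not alive. The set $\{u:K(v,u)=0\}$ is a convex cone, so its boundary is null. Together with Theorem~\ref{thm:crit}, this shows that almost every draw has two properties. For each idle $j$, the function $G$ vanishes near $\bar\xi_j$. For each alive $j$, the solution of $\dot\theta=X(\theta)$ from $\bar\xi_j$ converges to an attracting direction $\theta_j^*$, whose value we denote by $\mu_j$.

Fix such a draw with at least one alive neuron. Let $\mu=\max_j\mu_j$, and let $J$ be the set of alive neurons with $\mu_j=\mu$. By part~2 of Theorem~\ref{thm:crit}, \emph{all the neurons in $J$ have the same limit $\theta_j^*$}.

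\begin{proposition}\label{prop:align}
There are $\delta,\alpha_0,c,C>0$ such that the following holds for all small $\lambda$. There are a time $T_1\le C\log(1/\lambda)$, a probability vector $\alpha$ supported on $J$ with $\min_{j\in J}\alpha_j\ge\alpha_0$, and a vector $w$, such that
\[
F(\norm ww)\le F(0)-\delta\qquad\text{and}\qquad\norm{w_j(T_1)-\sqrt{\alpha_j}\,w}\le\lambda^c\quad\text{for all }j .
\]
\end{proposition}
\begin{proof}
Let $\theta_j=\bar w_j$, $n_j=\norm{w_j}^2$, $M=\sum_jn_j$ and $M_J=\sum_{j\in J}n_j$. Let $R_t(\theta)=-\E[f_{\Theta(t)}(x)\sigma(\theta^\top x)]$, and let $Y_t$ be its gradient on the sphere. Equation~\eqref{eq:flow} becomes
\begin{equation}\label{eq:polar}
\dot\theta_j=s_j\big(X(\theta_j)+Y_t(\theta_j)\big),\qquad
\frac d{dt}\log n_j=2s_j\big(G(\theta_j)+R_t(\theta_j)\big).
\end{equation}
Since $|f_\Theta|\le M$ on $\Sph$, we have $|R_t|\le M$ and $\norm{Y_t}\le M$. The function $R_t$ is $M$-Lipschitz, and $Y_t$ is $(c_0+2)M$-Lipschitz by \eqref{eq:lip}. The function $G$ is $1$-Lipschitz and takes values in $[0,1]$.

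\emph{Choice of constants.} Choose $\Delta\in(0,\mu]$ such that $\mu_j\le\mu-\Delta$ for every alive $j\notin J$. Next choose $r,\kappa>0$ such that $G$ vanishes within distance $2r$ of $\bar\xi_j$ for every idle $j$, and such that for every alive $j$ and all $\theta,\theta'\in\Sph$ within distance $r$ of $\theta_j^*$,
\begin{equation}\label{eq:contract}
|G(\theta)-\mu_j|\le\Delta/8,\qquad\inner{X(\theta)-X(\theta'),\theta-\theta'}\le-2\kappa\norm{\theta-\theta'}^2 .
\end{equation}
This is possible by \eqref{eq:strict}. Choose a time $t_0$ at which, for every alive $j$, the solution of $\dot\theta=X(\theta)$ from $\bar\xi_j$ is within $r/2$ of $\theta_j^*$. Finally, take a positive $\rho\le\min\{\Delta/8,\ \kappa r,\ \kappa/(c_0+2)\}$. We will decrease it once more below. Let $T_1$ be the first time at which $M=\rho$, or at which the direction of some idle neuron is at distance $r$ from its starting point.

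\emph{The initial interval.} Before $T_1$ we have $|\frac d{dt}\log n_j|\le4$, so $M\le C\lambda^2\exp(4t)$. By Gr\"onwall's inequality, the terms $Y_t$ change the directions by $O(\lambda^2)$ up to time $t_0$. So for small $\lambda$ we have $T_1>t_0$, and $\norm{\theta_j(t_0)-\theta_j^*}<r$ for every alive $j$. All ratios $n_i(t_0)/n_j(t_0)$ are bounded by a constant that depends on neither $\lambda$ nor $\rho$.

\emph{The neurons in $J$ outgrow the rest.} On $[t_0,T_1]$, every alive neuron stays within $r$ of $\theta_j^*$. Indeed, at distance exactly $r$, \eqref{eq:contract} gives $\inner{\dot\theta_j,\theta_j-\theta_j^*}\le-2\kappa r^2+\rho r<0$. Hence
\[
\frac d{dt}\log n_j\ge2\mu-\frac\Delta2\ge\mu\quad(j\in J),\qquad\qquad
\frac d{dt}\log n_j\le2\mu-\frac{3\Delta}2\quad(j\notin J).
\]
For alive neurons, these bounds follow from \eqref{eq:polar} and \eqref{eq:contract}. For idle neurons and for neurons with $s_j=-1$, the derivative is at most $2\rho\le\Delta/4$, which is enough. It follows that $T_1\le C\log(1/\lambda)$, and that
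\begin{equation}\label{eq:losers}
M-M_J\le C'\exp(-\Delta t)\,M_J\qquad\text{on }[t_0,T_1],
\end{equation}
where $C'$ depends on neither $\lambda$ nor $\rho$. Since $\dot M_J\ge\mu M_J$, we get $\int_{t_0}^{T_1}M\,dt\le(1+C')\rho/\mu$. We decrease $\rho$ so that this bound is below $r/2$. Before $T_1$, the direction of an idle neuron moves at speed at most $M$. So it moves by at most $r/2+O(\lambda^2)<r$. Thus $M(T_1)=\rho$, and consequently $T_1\ge c\log(1/\lambda)$.

\emph{The neurons in $J$ merge.} For $i,j\in J$, the directions $\theta_i$ and $\theta_j$ lie in the same ball and follow the same field $X+Y_t$. By \eqref{eq:contract} and the choice of $\rho$,
\[
\norm{\theta_i(t)-\theta_j(t)}\le2r\exp(-\kappa(t-t_0))\qquad\text{on }[t_0,T_1].
\]
By \eqref{eq:polar}, $|\frac d{dt}\log(n_i/n_j)|\le4\norm{\theta_i-\theta_j}$. So the ratios $n_i/n_j$ stay bounded.

At time $T_1$, put $\alpha_j=n_j/M_J$ for $j\in J$, and put $w=\sqrt\rho\,\theta_i$ for some fixed $i\in J$. The bound on the ratios gives $\alpha_j\ge\alpha_0$. The last display and \eqref{eq:losers} give $\norm{w_j(T_1)-\sqrt{\alpha_j}w}\le C\exp(-cT_1)$ for all $j$, which is at most $\lambda^c$ after decreasing $c$. Finally,
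\[
F(\rho\theta_i)\le F(0)-\rho\,G(\theta_i)+\rho^2/2\le F(0)-\rho\mu/2,
\]
so we can take $\delta=\rho\mu/2$.
\end{proof}

We now finish the proof of the theorem. Let $w(t)$ be the flow of a single neuron with positive sign, started from the vector $w$ of Proposition~\ref{prop:align}. The map $u\mapsto u/\sqrt{\norm u}$ is Lipschitz on $\{\norm u\ge\delta\}$. So Lemma~\ref{lem:single} gives $\norm{w(t)-v}\le C\exp(-c't)$, where $C,c'>0$ do not depend on $\lambda$.

The vectors $\sqrt{\alpha_j}\,w(t)$ solve \eqref{eq:flow} for width $m$, because they define the same function as $w(t)$ and $s_j=1$ whenever $\alpha_j>0$. They stay in a bounded set that does not depend on $\lambda$. Let $\ell$ be a Lipschitz constant for \eqref{eq:flow} on the unit neighborhood of this set. By Gr\"onwall's inequality,
\[
\norm{w_j(T_1+t)-\sqrt{\alpha_j}\,w(t)}\le C\lambda^c\exp(\ell t)\le C\lambda^{c/2}\qquad\text{for }t\le T_2:=\frac c{2\ell}\log\frac1\lambda .
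\]
At time $T=T_1+T_2$, every $w_j$ is therefore within a positive power of $\lambda$ of $\sqrt{\alpha_j}\,v$. Since $a_j=s_j\norm{w_j}$, the same bound holds for $|a_j-\sqrt{\alpha_j}|$. Finally, $L(\Theta(T))\le C\norm{\Theta(T)-\Theta^\alpha}^2$, and $L$ does not increase along the flow. Decreasing $c$ and $\lambda_0$ absorbs the constants. \qed

\section{Proofs from Section~\ref{sec:zero}}\label{app:zero}

\subsection{Proof of Theorem~\ref{thm:local}}

Let $J$ be the support of $\alpha$, and let $\norm{\Theta-\Theta^\alpha}\le r_0$. Define
\[
\epsilon=\max_{j\in J}\norm{\bar w_j-v},\qquad N=\sum_{j\notin J}|a_j|\norm{w_j},\qquad
\Lambda(x)=\sigma(v^\top x)-\sum_{j\in J}\alpha_j\one(w_j^\top x>0)\,v^\top x .
\]
Both $\epsilon$ and $N$ tend to zero with $r_0$, uniformly in $\alpha$. We take $r_0$ so small that $\epsilon\le\frac12$, $N\le\alpha_0/8$, and $a_j>0$ and $a_jw_j^\top v\ge\alpha_0/2$ for all $j\in J$. Then the neurons in $J$ are convex functions of $x$, and the sum of the other neurons is $N$-Lipschitz.

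We integrate along lines parallel to $v$. Let $Z=Z_v$, and for $z\in Z$ let $e_z(s)=e(z+sv)$. For a function $\phi$ that is positively homogeneous of degree two,
\[
\E[\phi(x)]=\int_Z\int_\reals\phi(z+sv)\,\tilde q(z,s)\,ds\,dz,\qquad
\tilde q(z,s)=\frac{q(\overline{z+sv})}{(1+s^2)^{(d+3)/2}} .
\]
For $\beta>0$, let $Z^\beta$ be the set of $z\in Z$ such that $\tilde q(z,s)\ge\beta$ for almost every $|s|\le\beta$. Then
\begin{equation}\label{eq:lines}
\int_{Z^\beta}\int_{-\beta}^\beta e_z(s)^2\,ds\,dz\le\norm e_2^2/\beta .
\end{equation}
The next two lemmas are trivial when $\epsilon=0$, since then $\Lambda=0$. So we assume that $\epsilon>0$.

\begin{lemma}\label{lem:angle}
If $r_0$ is small enough, then $\epsilon^{3/2}\le C\norm e_2$.
\end{lemma}
\begin{proof}
The kink meets the data, so $Z^{\beta_0}$ has positive measure for some $\beta_0>0$. There is $c_1\in(0,1]$ such that, for every $h\in Z$, we have $|h^\top z|\ge c_1$ on at least half of $Z^{\beta_0}$. Let $j\in J$ attain the maximum in the definition of $\epsilon$, and let $h$ be the direction of the component of $w_j$ orthogonal to $v$. The tangent of the angle between $w_j$ and $v$ lies in $[\epsilon,2\epsilon]$. So if $|h^\top z|\ge c_1$, then on the line $z+sv$ neuron $j$ has its kink at a point $s_0$ with $c_1\epsilon\le|s_0|\le2\epsilon$.

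For $0\le t\le c_1\epsilon$, consider the linear functional
\[
D_t\phi=\phi(s_0+t)+\phi(s_0-t)-\phi(s_0+t/2)-\phi(s_0-t/2).
\]
It vanishes on the teacher $\sigma(s)$, which is affine on $[s_0-t,s_0+t]$. It is non-negative on convex functions. On neuron $j$ it equals $a_jw_j^\top v\,t/2\ge\alpha_0t/4$. On an $N$-Lipschitz function it is at least $-Nt$. Hence $D_te_z\ge\alpha_0t/8$. Squaring and integrating over $t$ gives $\int_{-3\epsilon}^{3\epsilon}e_z^2\,ds\ge c\epsilon^3$. Once $3\epsilon\le\beta_0$, the lemma follows by integrating over $z$ and using \eqref{eq:lines}.
\end{proof}

\begin{lemma}\label{lem:cross}
If $r_0$ is small enough, then $\E[e\Lambda]\ge-\frac14\norm e_2^2$.
\end{lemma}
\begin{proof}
The function $\sigma(v^\top x)-\one(w_j^\top x>0)v^\top x$ equals $|v^\top x|$ if exactly one of $v$ and $w_j$ is active on $x$, and it is zero otherwise. In the first case $|v^\top x|\le\epsilon\norm x$. Therefore
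\begin{equation}\label{eq:Lambda}
0\le\Lambda(z+sv)\le2\epsilon\,\one(|s|\le2\epsilon).
\end{equation}
Fix $\beta>0$ and $k\ge1$, to be chosen below, and assume that $2(k+1)\epsilon\le\beta$. The constants in this proof do not depend on $\beta$ or $k$.

First consider $z\in Z^\beta$, and let $I(z)^2=\int_{-\beta}^\beta e_z^2\,ds$. On $[0,\infty)$ the teacher is affine, so $e_z$ is the sum of a convex function and an $N$-Lipschitz function there. For $s,t\ge0$ this gives
\[
e_z(s)\ge2e_z(s+t)-e_z(s+2t)-2Nt .
\]
For $s\le0$ the same inequality holds with $s-t$ and $s-2t$. We average over $t\in[0,k\epsilon]$ and apply Cauchy--Schwarz. For all $|s|\le2\epsilon$ this yields
\[
-e_z(s)\le3(k\epsilon)^{-1/2}I(z)+Nk\epsilon .
\]
By \eqref{eq:lines}, \eqref{eq:Lambda} and the boundedness of $q$, the contribution of $Z^\beta$ to $-\E[e\Lambda]$ is at most
\[
C(k\beta)^{-1/2}\epsilon^{3/2}\norm e_2+CNk\epsilon^3 .
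\]
By Cauchy--Schwarz and \eqref{eq:Lambda}, the contribution of $Z\setminus Z^\beta$ is at most $2\sqrt\omega\,\epsilon^{3/2}\norm e_2$, where
\[
\omega=\omega(\beta,\epsilon)=\frac1\epsilon\int_{Z\setminus Z^\beta}\int_{-2\epsilon}^{2\epsilon}\tilde q(z,s)\,ds\,dz .
\]
Adding the two contributions and applying Lemma~\ref{lem:angle}, we get
\[
-\E[e\Lambda]\le C\big(\sqrt\omega+(k\beta)^{-1/2}+Nk\big)\norm e_2^2 .
\]
Since $v$ is regular, $\omega(\beta,\epsilon)\to4\int_{Z\setminus Z^\beta}q$ as $\epsilon\to0$. This limit tends to zero with $\beta$, because every point of $Z$ at which $q$ is continuous and positive lies in $Z^\beta$ for all small $\beta$. We now choose $\beta$ small, then $k$ large, and then $r_0$ small, so that the coefficient of $\norm e_2^2$ is at most $\frac14$.
\end{proof}

We can now define the Lyapunov function. For $j\in J$, let $y_j=w_j^\top v$ and $b_j=(a_j^2-\norm{w_j}^2+y_j^2)^{1/2}$. Set
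\[
V(\Theta)=\frac14\norm\Theta^2-\frac12-\sum_{j\in J}\alpha_j\log\frac{y_j+b_j}{2\sqrt{\alpha_j}} .
\]
The logarithm plays the same role as the relative entropy in mirror descent analyses of two-layer models (cf.\ \cite{Chi22}). For small $r_0$, the function $V$ is smooth with a bounded Hessian, uniformly in $\alpha$.

We have $b_j\le a_j$. Replacing $b_j$ by $a_j$ therefore gives a lower bound on $V$. This lower bound is $\frac12$-strongly convex, and its value and gradient vanish at $\Theta^\alpha$. Hence $V\ge\frac14\norm{\Theta-\Theta^\alpha}^2$. As $V(\Theta^\alpha)=0$, the point $\Theta^\alpha$ minimizes $V$, and the Hessian bound gives $V\le C\norm{\Theta-\Theta^\alpha}^2$.

Next we differentiate in the direction $\nabla L$, using \eqref{eq:grad}. The derivative of $\frac14\norm\Theta^2$ is $\sum_ja_jw_j^\top g_j=\E[ef_\Theta]$. The derivative of $a_j^2-\norm{w_j}^2$ is zero, and that of $y_j$ is $a_jv^\top g_j$. So the derivative of $\log(y_j+b_j)$ is $(a_j/b_j)\,v^\top g_j$. By the definition of $\Lambda$,
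\[
\inner{\nabla V,\nabla L}=\norm e_2^2+\E[e\Lambda]-\sum_{j\in J}\alpha_j\Big(\frac{a_j}{b_j}-1\Big)v^\top g_j .
\]
We have $0\le a_j^2-b_j^2\le\epsilon^2\norm{w_j}^2$ and $\norm{g_j}\le\norm e_2$. So the last sum is at most $C\epsilon^2\norm e_2$ in absolute value. By Lemma~\ref{lem:angle} this is at most $C\sqrt\epsilon\,\norm e_2^2$, which is at most $\frac14\norm e_2^2$ for small $r_0$. With Lemma~\ref{lem:cross}, we conclude that $\inner{\nabla V,\nabla L}\ge\frac12\norm e_2^2=L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The kink meets the data, so $L(0)>0$. Hence some neuron is alive with probability at least $1-(3/4)^m$. For almost every such draw, Theorem~\ref{thm:approach} provides $T$, $\alpha$ and $\alpha_0$. Since $\alpha_0$ does not depend on $\lambda$, neither do the constants of Theorem~\ref{thm:local}. For small $\lambda$, the point $\Theta(T)$ lies in the domain of $V$, and $V(\Theta(T))\le C\lambda^{2c}<r_0^2/4$.

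As long as the flow stays in this domain, $\frac d{dt}V\le-L$. Since $L$ does not increase along the flow,
\[
\tfrac14\norm{\Theta(t)-\Theta^\alpha}^2+(t-T)L(\Theta(t))\le V(\Theta(t))+\int_T^tL(\Theta(s))\,ds\le C\lambda^{2c}.
\]
In particular, the flow never reaches the boundary of the domain, and the inequality holds for all $t\ge T$. Decreasing $c$ and $\lambda_0$ absorbs the constants. \qed

\subsection{Proof of Corollary~\ref{cor:gd}}

Fix $\lambda$. On $[0,T]$ the flow keeps all $w_j$ away from zero, so $\nabla L$ is bounded and Lipschitz on a tube around the trajectory. For SGD, let $S_k$ be $\eta$ times the sum of the gradient errors up to step $k$, stopped when the iterates leave the tube. For gradient descent, let $S_k=0$. The sequence $S_k$ is a martingale with increments $O(\eta)$. By Doob's inequality, $\max_{k\le k_0}\norm{S_k}\to0$ in probability as $\eta\to0$, where $k_0=\lfloor T/\eta\rfloor$. The discrete Gr\"onwall inequality then shows that $\Theta_{k_0}\to\Theta(T)$ in probability. So $V(\Theta_{k_0})\le C\lambda^{2c}$ with probability tending to one.

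Let $\tau$ be the first step after $k_0$ at which $\norm{\Theta_k-\Theta^\alpha}>r_0/2$. For small $\eta$, the iterate $\Theta_\tau$ is still in the domain of $V$. Before $\tau$, the update direction has second moment at most $CL(\Theta_k)$, by \eqref{eq:grad}. For SGD this uses the boundedness of the inputs. By Theorem~\ref{thm:local} and Taylor's formula, for $k_0\le k<\tau$ and small $\eta$,
\[
\E[V(\Theta_{k+1})\mid\Theta_k]\le V(\Theta_k)-\eta L(\Theta_k)+C\eta^2L(\Theta_k)\le V(\Theta_k)-\tfrac\eta2L(\Theta_k).
\]
Thus $V(\Theta_k)+\frac\eta2\sum_{k_0\le i<k}L(\Theta_i)$, stopped at $\tau$, is a non-negative supermartingale. It is almost surely bounded. Since $V(\Theta_\tau)\ge r_0^2/16$, the maximal inequality shows that $\tau<\infty$ with conditional probability at most $C\lambda^{2c}$. On the event $\tau=\infty$ the losses are summable, so they tend to zero. For gradient descent the process is deterministic, and so $\tau=\infty$. \qed

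\end{document}
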